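\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{^{\mathrm H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\title{A Short Proof of the Corrected Sensing-Limited Capacity Formula for ISAC Under Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In integrated sensing and communication (ISAC), optimal sensing can force all transmitted blocks to share one sample covariance matrix. The main theorem of Xiong \emph{et al.} gives the high-SNR ergodic capacity under this constraint, for a receiver that knows the channel. Khan recently showed that its constant term must be corrected when the received covariance has rank at least two. In this paper, we give a short proof of the corrected theorem. It uses the complex Wishart density, the Gaussian maximum-entropy bound, one change of variables, and a rounding of the noise. It needs no Riemannian geometry and no asymptotics of special functions.

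The proof gives an explicit error bound at every SNR. The bound depends only on the rank and on the ratio of the noise variance to the smallest nonzero received eigenvalue. For fading laws whose log-eigenvalues are integrable, the ergodic remainder tends to zero. It is of the order of the noise variance, as originally asserted, if the reciprocal of that smallest eigenvalue also has finite mean. We show that this last condition cannot be omitted. We also give a brief proof of the companion bound on the Cram\'er-Rao bound (CRB) of Gaussian signalling, for an invertible Fisher matrix and a block length exceeding the smaller of the signal rank and the number of parameters.
\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, Gaussian channels, CRB-rate region, semi-unitary signalling, Wishart distribution.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background and Related Works}
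\IEEEPARstart{A}{n} ISAC transmitter sends one waveform that must both carry data and probe a target. Xiong \emph{et al.} \cite{xiong} described the conflict between these tasks by the CRB-rate region and studied its two corner points. At the sensing-optimal point $P_{\rm SC}$, if the optimal sample covariance $\M R$ is unique, every block $\M X$ of length $T$ must satisfy
\begin{equation}\label{constraint}
\M X\M X\He=T\M R.
\end{equation}
Their main theorem \cite[Thm.~1]{xiong} expands the ergodic capacity under \eqref{constraint} up to a remainder $O(\sigma_{\rm c}^2)$, where $\sigma_{\rm c}^2$ is the noise variance. A second result \cite[Thm.~2]{xiong} bounds the CRB of Gaussian signalling, which is used at the communication-optimal point $P_{\rm CS}$.

We know of three approaches to the capacity expansion. The original one computes the Riemannian volume of the set of noiseless outputs and applies the tube formula, treating the output as uniform on the boundary of each tube. Du \emph{et al.} \cite{du} (see also \cite{du2}) prove that the uniform input is exactly optimal. They then apply a general theorem on entropy near a submanifold, which requires bounds on the curvature, the injectivity radius and the tubular radius. Khan \cite[Prop.~2]{khan} starts from an exact formula involving a Bessel function of matrix argument. That proof uses the determinantal form of this function, large-argument Bessel asymptotics, and a second-order expansion of a nuclear norm. It gives the expansion for a fixed channel with remainder $o(1)$.

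Khan also found that the constant in \cite[Thm.~1]{xiong} is too small whenever the received covariance has rank at least two \cite[Remark~1]{khan}. Part of the correction already appears in \cite{du}. The theorem therefore cannot be proved exactly as printed. The formula proved here has Khan's constant, which equals the original one in rank one. The rank-one problem goes back to Wyner's work on phase modulation \cite{wyner}; see \cite{karout} for higher-dimensional spheres.

\subsection{Contribution of This Paper}
Our argument rests on one observation. The mutual information is determined by the Gram matrix of the output, which is a quadratic polynomial in the noise. Deleting the quadratic term gives exactly the high-SNR formula, so it only remains to bound the effect of that term. This leads to the following results.
\begin{itemize}
\item We prove the corrected formula for a fixed channel, with an explicit error bound at every SNR. The bound is uniform in $T$ and in the larger eigenvalues of the received covariance.
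\item We deduce the ergodic formula when the log-eigenvalues are integrable. The remainder is $O(\sigma_{\rm c}^2)$ if the reciprocal of the smallest nonzero eigenvalue has finite mean. Without this condition, which is absent from \cite{xiong}, we show that the remainder can be larger.
\item We prove \cite[Thm.~2]{xiong}, in the range of $T$ where its upper bound is finite and positive, by completing a square.
\end{itemize}

Several ingredients are not ours. Averaging the input over the unitary group is classical \cite{marzetta} and is applied to \eqref{constraint} in \cite[Prop.~2]{du}. The reduction to the Gram matrix appears in \cite[Thm.~1]{khan}, and a maximum-entropy bound on that matrix is used there for the converse as $T\to\infty$. Revealing side information at the cost of its entropy is a standard device, and randomly rotated quantizers occur in channel simulation \cite{kobus}. Our contribution to the capacity proof is the matching lower bound of Lemmas~\ref{lem:bounded} and~\ref{lem:round}, which replaces the geometric and Bessel-function analyses.

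Section~\ref{sec:model} fixes the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:disc} discusses the two amendments to the original statement, Section~\ref{sec:case} treats Rayleigh fading, and Section~\ref{sec:concl} concludes. The proofs are in the Appendices.

\subsection*{Notations}
Logarithms are natural. We write $h$ for differential entropy, $H$ for discrete entropy, and $(\cdot)^\dagger$ for the Moore-Penrose inverse. Matrix spaces are real Euclidean spaces with inner product $\operatorname{Re}\tr(\M A\M B\He)$. Thus $\|\cdot\|$ is the Frobenius norm for matrices, and it is the operator norm for linear maps between matrix spaces. Densities of a Hermitian matrix $\M W$ refer to the coordinates $W_{ii}$, $\operatorname{Re}W_{ij}$, $\operatorname{Im}W_{ij}$, $i<j$. A random matrix is \emph{invariant} if right multiplication by any fixed unitary matrix preserves its law. A \emph{Haar matrix} is uniformly distributed on the $T\times T$ unitary group.

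\section{System Model and Performance Metrics}\label{sec:model}
\subsection{System Model}
As in \cite{xiong}, the communication receiver knows $\M H_{\rm c}\in\mathbb C^{N_{\rm c}\times M}$ and observes
\begin{equation}
\M Y_{\rm c}=\M H_{\rm c}\M X+\M Z_{\rm c},
\end{equation}
where $\M X\in\mathbb C^{M\times T}$ and the noise has i.i.d.\ $\mathcal{CN}(0,\sigma_{\rm c}^2)$ entries. The sensing receiver knows $\M X$ and estimates $K$ real parameters. Up to a positive factor, its Bayesian Fisher information matrix is $\M\Phi(\M R_{\M X})$, where $\M R_{\M X}=T^{-1}\M X\M X\He$ and
\begin{equation}\label{phi}
\M\Phi(\M R_{\M X})=\M J+\sum_i\M F_i\M R_{\M X}^{\rm T}\M F_i\He+\sum_j\M G_j\M R_{\M X}\M G_j\He .
\end{equation}
The sums are finite, $\M F_i,\M G_j\in\mathbb C^{K\times M}$ are deterministic, and $\M J\succeq\M 0$ is the contribution of the prior.

\subsection{Performance Metrics}
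The sensing metric is $\E\tr\M\Phi(\M R_{\M X})^{-1}$. For the communication metric, fix $\M R\succeq\M 0$ with $\rank\M R\le T$, which is the condition for \eqref{constraint} to be feasible. Define
\begin{equation}
R_{\rm SC}=\max\ T^{-1}I(\M X;\M Y_{\rm c}|\M H_{\rm c}),
\end{equation}
where the maximum is over inputs satisfying \eqref{constraint} almost surely. Let $C(\M H_{\rm c})$ be the same maximum for a fixed channel. When $\M R$ is the unique sensing-optimal sample covariance, $R_{\rm SC}$ is the rate at $P_{\rm SC}$. We use no other property of $\M R$.

Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the nonzero eigenvalues of $\M H_{\rm c}\M R\M H_{\rm c}\He$, so that $m\le\min\{M,T\}$. Put
\begin{equation}
\tau=\sigma_{\rm c}^2/\lambda_m.
\end{equation}
If $m=0$, then $C(\M H_{\rm c})=0$, and we set $1/\lambda_m=0$.

\section{Main Results}\label{sec:results}
Besides textbook properties of entropy and mutual information \cite{cover}, the proofs use two classical facts. Let $\M Z\in\mathbb C^{m\times T}$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries. For $T\ge m$, the matrix $\M Z\M Z\He$ has the Wishart density \cite{goodman}
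\begin{equation}\label{wishart}
\frac{(\det\M W)^{T-m}e^{-\tr\M W}}{\pi^{m(m-1)/2}\prod_{i=1}^m(T-i)!},\qquad \M W\succ\M 0.
\end{equation}
For $T>m$, its inverse has mean \cite{maiwald}
\begin{equation}\label{invwishart}
\E(\M Z\M Z\He)^{-1}=(T-m)^{-1}\M I.
\end{equation}

\subsection{The Rate at Point $P_{\rm SC}$}
Define
\begin{equation}\label{cbar}
\bar C(\M H_{\rm c})=\Big(1-\frac m{2T}\Big)\sum_{i=1}^m\log\frac{\lambda_i}{\sigma_{\rm c}^2}+c_0+c_1,
\end{equation}
where
\begin{align}
c_0&=\frac mT\Big[\Big(T-\frac m2\Big)\log\frac Te-\log\Gamma(T)+\log(2\sqrt\pi)\Big],\\
c_1&=\frac1T\sum_{1\le i<j\le m}\log\frac{(T-i)(\lambda_i+\lambda_j)}{\sqrt{\lambda_i\lambda_j}}.
\end{align}
The expression in \cite[Thm.~1]{xiong} is the mean of \eqref{cbar} without $c_1$. For fixed eigenvalues, Stirling's formula shows that $c_0$ and $c_1$ tend to zero as $T\to\infty$.

\begin{theorem}[Sensing-limited capacity]\label{thm:main}
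Let $\M R\succeq\M 0$ have rank at most $T$.
\begin{enumerate}
\item For every $\M H_{\rm c}$ and every $\sigma_{\rm c}>0$, the capacity $C(\M H_{\rm c})$ is attained by $\M X=\M X_*\M U$, where $\M X_*$ is any fixed solution of \eqref{constraint} and $\M U$ is a Haar matrix. Moreover,
\begin{equation}\label{main}
\begin{aligned}
-5m\log(1+18m\tau)&\le C(\M H_{\rm c})-\bar C(\M H_{\rm c})\\
&\le m\log(1+\tau).
\end{aligned}
\end{equation}
\item Fix $\M R$, $T$ and a fading law with $\E\sum_{i}|\log\lambda_i|<\infty$. Then
\begin{equation}\label{ergodic}
R_{\rm SC}=\E\,\bar C(\M H_{\rm c})+\Delta,
\end{equation}
where $\Delta\to0$ as $\sigma_{\rm c}\to0$. If also $\E\lambda_m^{-1}<\infty$, then
\begin{equation}\label{rate}
|\Delta|\le90M^2\,\E\{\lambda_m^{-1}\}\,\sigma_{\rm c}^2=O(\sigma_{\rm c}^2).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
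\end{IEEEproof}

The optimal input is uniform on the solutions of \eqref{constraint} and does not depend on $\M H_{\rm c}$. The next result is not needed for Theorem~\ref{thm:main}. It shows that the hypothesis of \eqref{rate} cannot be dropped.

\begin{proposition}[Necessity of the inverse moment]\label{prop:nec}
If $m=1$ and $T\ge18$, then
\begin{equation}\label{nec}
C(\M H_{\rm c})-\bar C(\M H_{\rm c})\ge T^{-1}\log(1+\tau).
\end{equation}
Hence, for $T\ge18$ and a fading law with $m=1$ almost surely and $\E|\log\lambda_1|<\infty$, we have $\Delta=O(\sigma_{\rm c}^2)$ if and only if $\E\lambda_1^{-1}<\infty$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:nec}.
\end{IEEEproof}

\subsection{The CRB at Point $P_{\rm CS}$}
\begin{theorem}[Sensing loss of Gaussian signalling]\label{thm:crb}
Let the columns of $\M X$ be i.i.d.\ $\mathcal{CN}(\M 0,\widetilde{\M R})$, and put $k=\min\{K,\rank\widetilde{\M R}\}$. If $T>k$ and $\M\Phi(\M R_{\M X})$ is almost surely invertible, then
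\begin{equation}\label{crb}
\M\Phi(\widetilde{\M R})^{-1}\preceq\E\,\M\Phi(\M R_{\M X})^{-1}\preceq\frac T{T-k}\,\M\Phi(\widetilde{\M R})^{-1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:crb}.
\end{IEEEproof}

Taking traces gives \cite[Thm.~2]{xiong}, where $T>k$ is implicit. That statement assumes that $\M J$ and $\M\Phi(\M R_{\M X})-\M J$ are both invertible; here it is enough that their sum is.

\section{Discussions}\label{sec:disc}
\subsection{The Constant Term}
We have $c_1=0$ for $m=1$, and $c_1\ge T^{-1}\binom m2\log2>0$ for $m\ge2$. Applying \eqref{main} to a deterministic channel of received rank at least two therefore confirms that the formula without $c_1$ is false, as found in \cite{khan}. The proof shows where $c_1$ comes from. The sum $\lambda_i+\lambda_j$ is proportional to the leading variance of the $(i,j)$ entry of the output Gram matrix, and the factors $T-i$ come from the normalization in \eqref{wishart}. The pre-log factor $m(1-m/2T)$ of \cite{xiong} is unchanged.

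\subsection{The Remainder}
For one channel realization, the error is $O(\sigma_{\rm c}^2/\lambda_m)$. A limit for each realization does not by itself give an ergodic statement, because deep fades occur at every noise level. Since \eqref{main} holds for all $\tau$, it can simply be averaged. Proposition~\ref{prop:nec} shows that deep fades can really change the order of the remainder.

\section{Case Study}\label{sec:case}
Let $\M H_{\rm c}$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries, and let $\M R$ have rank $r\ge1$. Up to factors bounded above and below in terms of $\M R$, the $\lambda_i$ are the nonzero eigenvalues of $\M G\M G\He$, where $\M G$ is an $N_{\rm c}\times r$ standard complex Gaussian matrix. Their logarithms are integrable.

If $N_{\rm c}\ne r$, then \eqref{invwishart} gives $\E\lambda_m^{-1}<\infty$, so $\Delta=O(\sigma_{\rm c}^2)$. If $N_{\rm c}=r$, the smallest eigenvalue of $\M G\M G\He$ is exponentially distributed \cite{edelman}. For a unit exponential variable $\xi$, we have $\E\log(1+s/\xi)\sim s\log(1/s)$ as $s\to0$. Averaging \eqref{main} then gives
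\[
\Delta=O\big(\sigma_{\rm c}^2\log(1/\sigma_{\rm c}^2)\big).
\]
By \eqref{nec}, this order is exact for $N_{\rm c}=r=1$ and $T\ge18$. This includes the scalar Rayleigh channel, where the power constraint determines $\M R$ uniquely.

\section{Conclusions}\label{sec:concl}
The corrected sensing-limited capacity formula follows from linearizing the output Gram matrix in the noise. The maximum-entropy bound controls the error from above. A change of variables controls it from below, once the noise has been made bounded by rounding. The resulting estimate holds at every SNR and gives the ergodic expansion under the stated moment conditions. As in \cite[Thm.~1]{xiong}, we have not treated the case of several sensing-optimal covariance matrices.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $\M H_{\rm c}$ with $m\ge1$, and write $\sigma=\sigma_{\rm c}$.

\subsection{Reduction to the Gram Matrix}
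Let $\M X$ satisfy \eqref{constraint}, and let $\M U$ be an independent Haar matrix. The noise is invariant, so
\begin{align*}
I(\M X;\M H_{\rm c}\M X+\M Z_{\rm c})&=I(\M{XU};\M H_{\rm c}\M{XU}+\M Z_{\rm c}|\M U)\\
&\le I(\M{XU};\M H_{\rm c}\M{XU}+\M Z_{\rm c}).
\end{align*}
The inequality holds because the output depends on $\M U$ only through $\M{XU}$. Matrices with the same Gram matrix differ by a right unitary factor, so $\M{XU}$ has the law of $\M X_*\M U$. This input is therefore optimal.

Take a singular value decomposition of $\M H_{\rm c}\M X_*$. Undo the left factor at the receiver, absorb the right factor into $\M U$, and discard the rows containing only noise. With
\[
a_i=\sqrt{T\lambda_i},\quad a=a_m,\quad \M A=\operatorname{diag}(a_1,\dots,a_m),
\]
and $\M X_0=[\M A,\M 0]\in\mathbb C^{m\times T}$, we get $TC(\M H_{\rm c})=\cI(\M Z)$. Here $\M Z\in\mathbb C^{m\times T}$ has i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ entries and, for noise $\M N$ independent of $\M U$,
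\[
\cI(\M N):=I(\M X_0\M U;\M X_0\M U+\M N).
\]

We consider invariant noises that either equal $\M Z$ or have a bounded density supported in $\|\M N\|\le a/2$. The output $\M Y=\M X_0\M U+\M N$ is then invariant, so its density has the form $g(\M Y\M Y\He)$. Its Gram matrix has the law of
\begin{equation}\label{W}
\begin{aligned}
\M W_{\M N}&:=(\M X_0+\M N)(\M X_0+\M N)\He\\
&\phantom{:}=\M A^2+\cL(\M N)+\M N\M N\He,
\end{aligned}
\end{equation}
where $\cL(\M N):=\M N\M X_0\He+\M X_0\M N\He$.

Dividing \eqref{wishart} by the Gaussian density $\pi^{-mT}e^{-\tr\M W}$ shows that $\M Y\mapsto\M Y\M Y\He$ carries Lebesgue measure to $e^{\kappa}(\det\M W)^{T-m}\,d\M W$, where
\[
\kappa=\Big(mT-\frac{m(m-1)}2\Big)\log\pi-\sum_{i=1}^m\log(T-i)!.
\]
Thus $\M W_{\M N}$ has density $e^\kappa(\det\M W)^{T-m}g(\M W)$. Since $\cI(\M N)=h(\M Y)-h(\M N)$, we obtain
\begin{equation}\label{gram}
\cI(\M N)=h(\M W_{\M N})-h(\M N)+(T-m)\E\log\det\M W_{\M N}+\kappa.
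\end{equation}
All terms are finite, because the densities of $\M N$ and $\M Y$ are bounded by multiples of Gaussian densities.

Linearizing \eqref{W} suggests the definition
\begin{equation}\label{ibar}
\bar\cI:=h(\cL(\M Z))-h(\M Z)+(T-m)\log\det\M A^2+\kappa.
\end{equation}
The entries $\cL(\M Z)_{ij}=a_jZ_{ij}+a_iZ_{ji}^*$, $i\le j$, are independent Gaussians of variance $\sigma^2(a_i^2+a_j^2)$. They are real for $i=j$ and circularly symmetric for $i<j$. Hence
\[
\begin{aligned}
h(\cL(\M Z))={}&\frac12\sum_i\log(4\pi e\sigma^2a_i^2)\\
&+\sum_{i<j}\log\big(\pi e\sigma^2(a_i^2+a_j^2)\big).
\end{aligned}
\]
Together with $h(\M Z)=mT\log(\pi e\sigma^2)$, this gives
\[
\begin{aligned}
\bar\cI={}&\Big(T-\frac m2\Big)\sum_i\log\frac{T\lambda_i}{e\sigma^2}+m\log(2\sqrt\pi)\\
&-\sum_j\log(T-j)!+\sum_{i<j}\log\frac{\lambda_i+\lambda_j}{\sqrt{\lambda_i\lambda_j}}.
\end{aligned}
\]
Since $(T-j)!=\Gamma(T)/\prod_{i<j}(T-i)$, we have $\bar\cI=T\bar C(\M H_{\rm c})$. It remains to compare \eqref{gram} with \eqref{ibar}.

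\subsection{The Upper Bound}
Every entry of $\M Z\M Z\He$ has variance $T\sigma^4$. It is uncorrelated with $\cL(\M Z)$, because one is even in $\M Z$ and the other is odd. So the variance of each entry of $\M W_{\M Z}$ is at most $1+\tau$ times that of the same entry of $\cL(\M Z)$. Subadditivity of entropy and the Gaussian maximum-entropy bound give
\[
h(\M W_{\M Z})\le h(\cL(\M Z))+\frac{m^2}2\log(1+\tau).
\]
By concavity of $\log\det$,
\[
\begin{aligned}
\E\log\det\M W_{\M Z}&\le\log\det(\M A^2+T\sigma^2\M I)\\
&\le\log\det\M A^2+m\log(1+\tau).
\end{aligned}
\]
Therefore $\cI(\M Z)\le\bar\cI+mT\log(1+\tau)$.

\subsection{The Lower Bound}
Call $\M N$ \emph{admissible} if it is invariant, has a bounded density, satisfies $\|\M N\|\le a/2$, and has, as a real vector, covariance $v\M I$ with $v\le\sigma^2/2$.

\begin{lemma}[Bounded noise]\label{lem:bounded}
Every admissible $\M N$ satisfies
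\[
\cI(\M N)\ge\bar\cI-m^2\min\{m\tau,1/4\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\M N_1$ consist of the first $m$ columns of $\M N$. Then $\M W_{\M N}\succeq(\M A+\M N_1)(\M A+\M N_1)\He$. Since $\|\M A^{-1}\M N_1\|\le1/2$, the power series of $\log\det(\M I+\M A^{-1}\M N_1)$ converges uniformly. Each term has mean zero, because $e^{\mathrm i\theta}\M N$ has the law of $\M N$ for every real $\theta$. Hence
\begin{equation}\label{logdet}
\E\log\det\M W_{\M N}\ge\log\det\M A^2.
\end{equation}

For the entropy term, view $\cL$ as a real-linear map into the Hermitian matrices. Its adjoint is $\M S\mapsto2\M S\M X_0$, so $\cL\cL^*$ multiplies the $(i,j)$ entry by $2(a_i^2+a_j^2)\ge4a^2$. Thus $\cL$ is onto and $\|\cL^\dagger\|\le1/(2a)$. Let $\cP$ be the orthogonal projection onto $\ker\cL$, and define
\[
\Psi(\M N)=\M N+\cL^\dagger(\M N\M N\He).
\]
Since $\cL\cL^\dagger$ is the identity and $\cP\cL^\dagger=0$,
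\begin{equation}\label{psi}
\cL(\Psi(\M N))=\M W_{\M N}-\M A^2,\qquad \cP\Psi(\M N)=\cP\M N.
\end{equation}
The derivative of $\Psi$ at $\M N$ is $\mathrm{id}+\cB_{\M N}$, where
\[
\cB_{\M N}(\M E)=\cL^\dagger(\M N\M E\He+\M E\M N\He).
\]
The map $\cB_{\M N}$ is linear in $\M N$, has rank at most $m^2$, and has norm at most $\|\M N\|/a\le1/2$. In particular, $\Psi$ is injective on the ball of radius $a/2$, and
\[
h(\Psi(\M N))=h(\M N)+\E\log\det(\mathrm{id}+\cB_{\M N}).
\]

The pair $(\cL,\cP)$ is a linear bijection onto the product of the Hermitian matrices and $\ker\cL$. Let $J$ be the absolute value of its determinant. By \eqref{psi} and subadditivity, and by the independence of $\cL(\M Z)$ and $\cP\M Z$,
\begin{align*}
h(\M W_{\M N})+h(\cP\M N)&\ge h(\Psi(\M N))+\log J,\\
h(\cL(\M Z))+h(\cP\M Z)&=h(\M Z)+\log J.
\end{align*}
The maximum-entropy bound gives $h(\cP\M N)\le h(\cP\M Z)$. Subtracting the two lines and using \eqref{gram}, \eqref{ibar} and \eqref{logdet}, we find
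\[
\cI(\M N)-\bar\cI\ge\E\log\det(\mathrm{id}+\cB_{\M N}).
\]

Finally, $-\M N$ has the law of $\M N$, so the right-hand side equals
\begin{align*}
\frac12\E\log\det(\mathrm{id}-\cB_{\M N}^2)&\ge\frac{m^2}2\E\log\Big(1-\frac{\|\M N\|^2}{a^2}\Big)\\
&\ge-m^2\,\E\|\M N\|^2/a^2.
\end{align*}
Here we used that $\cB_{\M N}$ has at most $m^2$ nonzero eigenvalues, each of modulus at most $\|\M N\|/a$. Admissibility gives $\E\|\M N\|^2/a^2\le\min\{m\tau,1/4\}$.
\end{IEEEproof}

\begin{lemma}[Rounding the noise]\label{lem:round}
Some admissible $\M N$ satisfies
\[
\cI(\M Z)\ge\cI(\M N)-4mT\log(1+18m\tau).
\]
\end{lemma}
\begin{IEEEproof}
Let $\delta=a/\sqrt{2mT}$, and let $\M V$ be a Haar matrix independent of $(\M U,\M Z)$. Round each real coordinate of $\M Z\M V\He/\delta$ to the nearest integer, call the result $\M D$, and put
\[
\M N=\M Z-\delta\M D\M V=(\M Z\M V\He-\delta\M D)\M V.
\]
The matrix in parentheses is independent of $\M V$. Its $2mT$ real coordinates are i.i.d.\ and symmetric, with a bounded density. Each is at most $\delta/2$ in modulus, and no larger in modulus than the Gaussian coordinate it came from. Hence $\M N$ is admissible.

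A receiver that observes $\M X_0\M U+\M Z$ and is given $(\M V,\M D)$ can form $\M X_0\M U+\M N$. The matrix $\M V$ is independent of the input and output, so data processing and the chain rule give
\[
\cI(\M N)\le\cI(\M Z)+H(\M D).
\]

Each real coordinate of $\M D$ is a rounded centred Gaussian variable, whose variance before rounding is $\sigma^2/(2\delta^2)=m\tau$. By Markov's inequality for the fourth moment, it equals $n\ne0$ with probability $p_n\le3(m\tau)^2(|n|-\frac12)^{-4}$. Jensen's inequality and $\sum_{n\ne0}(|n|-\frac12)^{-2}=\pi^2$ bound its entropy by
\[
2\sum_np_n\log\frac1{\sqrt{p_n}}\le2\log\sum_n\sqrt{p_n}\le2\log(1+\sqrt3\pi^2m\tau).
\]
Sum over the $2mT$ coordinates and use $\sqrt3\pi^2<18$.
\end{IEEEproof}

Since $m\le T$ and $\min\{x,1/4\}\le\log(1+18x)$ for $x\ge0$, the two lemmas give
\[
\cI(\M Z)\ge\bar\cI-5mT\log(1+18m\tau).
\]
Dividing both bounds by $T$ proves \eqref{main}.

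\subsection{Averaging Over the Channel}
The same input is optimal for every channel, so $R_{\rm SC}=\E\,C(\M H_{\rm c})$. The logarithmic moment condition makes $\bar C(\M H_{\rm c})$ integrable. By \eqref{main} and $m\le M$,
\[
|\Delta|\le5M\,\E\log(1+18M\sigma^2/\lambda_m).
\]
The right-hand side is finite and tends to zero by dominated convergence. The inequality $\log(1+x)\le x$ gives \eqref{rate}.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}
We keep the notation of Appendix~\ref{app:main}. For $m=1$, the Gram matrix is the scalar $W=|a+Z_1|^2+S$, where $S=\sum_{t\ge2}|Z_t|^2$. By \eqref{gram} and \eqref{ibar},
\[
\cI(\M Z)-\bar\cI=h(W)-h(2a\operatorname{Re}Z_1)+(T-1)\E\log\frac W{a^2}.
\]
Independence gives $h(W)\ge h(|a+Z_1|^2)$. Apply the same identity and \eqref{main} to the channel with block length one and amplitude $a$, for which $\tau$ is replaced by $\tau/T$. For $T\ge18$ this yields
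\[
h(W)-h(2a\operatorname{Re}Z_1)\ge-5\log(1+\tau).
\]

Put $x=S/(T\sigma^2)$. The function $z\mapsto\log(|z|^2+S)$ is subharmonic and $Z_1$ is circularly symmetric. Using also the concavity of the logarithm,
\[
\E\log\frac W{a^2}\ge\E\log(1+\tau x)\ge\E\min\{x,1\}\log(1+\tau).
\]
Since $\E(x-1)^2=1/T$, we have $\E\min\{x,1\}\ge1-T^{-1/2}\ge3/4$. As $\frac34(T-1)-5\ge1$, inequality \eqref{nec} follows.

By Fatou's lemma, $\liminf_{\sigma\to0}\Delta/\sigma^2\ge T^{-1}\E\lambda_1^{-1}$. This proves necessity of the inverse moment, and \eqref{rate} gives sufficiency.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:crb}}\label{app:crb}
Write \eqref{phi} as $\M S=\sum_{l\ge0}\M S_l$, with $\M S_0=\M J$ and one $\M S_l$ for each other summand. Let bars denote means, so that $\bar{\M S}=\M\Phi(\widetilde{\M R})\succ\M 0$. For $l\ge1$, $\M S_l$ is the sample covariance of $T$ i.i.d.\ $\mathcal{CN}(\M 0,\bar{\M S}_l)$ vectors, and $k_l:=\rank\bar{\M S}_l\le k<T$. So $\M S_l$ almost surely has the same range as $\bar{\M S}_l$, and \eqref{invwishart} applied on that range gives
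\begin{equation}\label{term}
\E\{\bar{\M S}_l\M S_l^\dagger\bar{\M S}_l\}=\frac T{T-k_l}\bar{\M S}_l\preceq\frac T{T-k}\bar{\M S}_l.
\end{equation}
For the deterministic term $l=0$, the same holds with $k_0=0$.

For any vectors $\M u,\M v$, expanding $\|\M S_l^{1/2}\M u-(\M S_l^\dagger)^{1/2}\bar{\M S}_l\M v\|^2\ge0$ gives
\[
2\operatorname{Re}(\M u\He\bar{\M S}_l\M v)-\M u\He\M S_l\M u\le\M v\He\bar{\M S}_l\M S_l^\dagger\bar{\M S}_l\M v.
\]
Summing over $l$ and choosing $\M u=\M S^{-1}\bar{\M S}\M v$, we obtain
\[
\bar{\M S}\M S^{-1}\bar{\M S}\preceq\sum_l\bar{\M S}_l\M S_l^\dagger\bar{\M S}_l,
\]
which is an instance of the operator Schwarz inequality \cite{lieb}. Take expectations, use \eqref{term}, and multiply by $\bar{\M S}^{-1}$ on both sides. This proves the upper bound in \eqref{crb}. The lower bound is the expectation of
\[
\M S^{-1}\succeq2\bar{\M S}^{-1}-\bar{\M S}^{-1}\M S\bar{\M S}^{-1},
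\]
which follows by expanding $(\M S^{-1}-\bar{\M S}^{-1})\M S(\M S^{-1}-\bar{\M S}^{-1})\succeq\M 0$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{xiong} Y. Xiong, F. Liu, Y. Cui, W. Yuan, T. X. Han, and G. Caire, ``On the fundamental tradeoff of integrated sensing and communications under Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~9, 2023. Statements are quoted from arXiv:2204.06938.
\bibitem{du} Y. Du, Z. Lu, X. Shen, H. Zhao, and Y. Shen, ``Sensing-constrained diversity-multiplexing tradeoff in MIMO ISAC: A geometric approach,'' arXiv:2605.01889, 2026.
\bibitem{du2} Y. Du, Z. Lu, X. Shen, H. Zhao, and Y. Shen, ``Diversity and multiplexing in MIMO ISAC,'' arXiv:2612.28202, 2026.
\bibitem{khan} A. Khan, ``The CRB--rate region of MIMO integrated sensing and communication: Exact structure and second-order asymptotics in the coherence length,'' arXiv:2612.27528, 2026.
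\bibitem{wyner} A. D. Wyner, ``Bounds on communication with polyphase coding,'' \emph{Bell Syst. Tech. J.}, vol.~45, no.~4, 1966.
\bibitem{karout} J. Karout, R.-J. Essiambre, E. Agrell, and A. Tulino, ``Achievable rates of multidimensional rotationally invariant distributions,'' arXiv:1604.04256, 2016.
\bibitem{marzetta} T. L. Marzetta and B. M. Hochwald, ``Capacity of a mobile multiple-antenna communication link in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~1, pp.~139--157, 1999.
\bibitem{kobus} S. Kobus, L. Theis, and D. G\"und\"uz, ``Gaussian channel simulation with rotated dithered quantization,'' arXiv:2407.12970, 2024.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{goodman} N. R. Goodman, ``Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction),'' \emph{Ann. Math. Statist.}, vol.~34, no.~1, pp.~152--177, 1963.
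\bibitem{maiwald} D. Maiwald and D. Kraus, ``Calculation of moments of complex Wishart and complex inverse Wishart distributed matrices,'' \emph{IEE Proc. Radar, Sonar Navig.}, vol.~147, no.~4, pp.~162--168, 2000.
\bibitem{edelman} A. Edelman, ``Eigenvalues and condition numbers of random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~9, no.~4, pp.~543--560, 1988.
\bibitem{lieb} E. H. Lieb and M. B. Ruskai, ``Some operator inequalities of the Schwarz type,'' \emph{Adv. Math.}, vol.~12, pp.~269--273, 1974.
\end{thebibliography}
\end{document}
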